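# Approximation Thresholds for Caching in Small Cell Networks with Joint Transmissions and Heterogeneous SNRs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Base stations that cache the same file can shorten a download by transmitting it jointly. Ricardo, Tuholukova, Neglia, and Spyropoulos proved that a greedy allocation obtains half of the optimal delay saving when all links have the same signal-to-noise ratio (SNR). With unequal SNRs the saving is not submodular, and their guarantee does not apply. We give polynomial-time guarantees for unequal SNRs in the same model. Let $\eta$ bound the difference between a user's slowest and fastest single-link transmission times, measured in backhaul delays. Up to a factor $1-\varepsilon$, a deterministic algorithm achieves ratio $1-1/e$ for $\eta\le1/4$, at least $1/2$ for $\eta\le3/4$, and $4(1-\eta)/(3-2\eta+\sqrt{1-\eta})$ for $3/4\le\eta<1$. For arbitrary SNRs and at most $\Delta$ base stations per user, a randomized algorithm achieves $(2-o(1))/\ln\Delta$ in expectation. Given the hardness of Unique Games, proved in a recent preprint, the ratios for $\eta\le1/4$ and $3/4\le\eta<1$ are optimal, and so is the constant $2$. A gap remains for $1/4<\eta<3/4$.**

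***Index Terms*—Edge caching, CoMP, heterogeneous SNR, approximation algorithms, hardness of approximation.**

## I. Introduction

A user of a dense cellular network is usually within range of several base stations (BSs). If these BSs cache different files, more requests avoid the backhaul. If they cache the same file, they can deliver it faster by a Coordinated Multi-Point (CoMP) joint transmission. A good allocation must balance the two effects.

When all links are equally strong, each additional copy of a file helps no more than the previous one. Real links differ, and then this property fails. One copy at a distant BS may be almost useless, because a nearby BS can fetch and send the file just as quickly, while two distant copies together are valuable. We study how much this complementarity costs an efficient algorithm.

### A. Related Work

Static allocation over overlapping cells was formulated as FemtoCaching in [2], and joint transmissions were added to this optimization problem in [3]. Our starting point is [1, Theorem III.4]: with homogeneous SNRs the delay saving is submodular, and the greedy algorithm is a $1/2$-approximation. In that regime, continuous greedy [4] raises the ratio to $1-1/e$, and [5] gives ratios that can be larger for a fixed delay function. These results need diminishing returns, which fail for unequal SNRs [1, Appendix I-D]. The online policies of [1], [6] allow unequal SNRs, but their optimality is asymptotic and rests on modeling approximations. We know of no earlier polynomial-time guarantee for the heterogeneous model of [1].

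We build on several known ideas. Our first algorithm rounds a configuration linear program, as in [9]. Its analysis bounds a correlation gap [7] by extending a differential inequality of [4], and it uses a quantity related to the submodularity ratio of [8]. Independent random placement appears in [10]. Logarithmic losses caused by constraints of many scales are familiar from unique coverage [11], [12]. Our reductions follow the long-code framework of [13] and use the analytic theorems of [14], [15]. The barrier $1-1/e$ is known for submodular allocation [16], and we include a short proof for this model only for completeness.

### B. Paper Contribution and Organization

- We extend the ratio $1-1/e$ from homogeneous SNRs ($\eta=0$) to $\eta\le1/4$, and the ratio $1/2$ to $\eta\le3/4$, both up to a factor $1-\varepsilon$. We obtain a constant ratio for every fixed $\eta<1$. The objective can be non-submodular for every $\eta>0$.
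- With no assumption on the SNRs, we achieve expected ratio $2/(\ln\Delta+O(\ln\ln\Delta))$ as $\Delta\to\infty$.
- By reduction from Unique Games, we prove matching hardness for $\eta\le1/4$, for $3/4\le\eta<1$, and for the leading term $2/\ln\Delta$. In particular, the ratio $1/2$ cannot be extended beyond $\eta=3/4$.

Section II describes the model. Sections III and IV present the algorithms, Section V presents the hardness results, and Section VI concludes. The longer proofs are in the appendices.

## II. System Model and Operation

We use the model of [1]. There are $B$ BSs, $U$ user equipments (UEs), and $F$ files of $M$ bits each. Every BS caches at most $C$ files. A request comes from a uniformly random UE and asks for file $f$ with probability $p_f$, where $p_1\ge\dots\ge p_F$. UE $u$ reaches a nonempty set $I_u$ of BSs, and $|I_u|\le\Delta$. Under an allocation $X\subseteq[B]\times[F]$, the BSs of $I_u$ that cache $f$ form the set $J_{u,f}(X)$.

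Fix a UE and omit its index. Let $g_b>0$ be the SNR of $b\in I$, let $g(S)=\sum_{b\in S}g_b$, and let $a=\max_b g_b$. A transmission with bandwidth $W$ and total SNR $x$ takes time

$$t(x)=\frac{M}{W\log_2(1+x)},\qquad t(0)=+\infty .$$

The set $S$ of BSs holding the requested file can transmit at once. It can also wait a backhaul delay $d_B$ while the strongest remaining BS fetches a copy. The delay is therefore

$$d(S)=\min\{t(g(S)),\ d_B+t(g^+(S))\},\qquad g^+(S)=g(S)+\max_{b\in I\setminus S}g_b,$$

where an empty maximum is $0$. Write $d_0=d(\emptyset)=d_B+t(a)$ and $\langle x,y\rangle=t(x)-t(y)$. The *saving* $s(S)=d_0-d(S)$ is monotone and satisfies

$$s(S)=\max\{\psi(g(S)),\,h(S)\},\qquad \psi(x)=d_0-t(x),\qquad h(S)=\langle a,g^+(S)\rangle. \tag{1}$$

Adding $b$ to $S$ increases $g^+$ by $\min\{g_b,\max_{c\notin S\cup\{b\}}g_c\}$, which is nonincreasing in $S$. So $g^+$ is monotone and submodular. Since $t$ is convex and decreasing, $h$ is also monotone and submodular, with $h(\emptyset)=0$.

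**Definition 1.** *An instance has imbalance at most $\eta$ if every UE satisfies $\langle\min_bg_b,\,a\rangle\le\eta\,d_B$.*

Homogeneous SNRs give $\eta=0$. For $d_B>0$, the condition $\eta<1$ says that downloading a cached copy from any one neighbor is faster than a miss. With the values $M/W=200$ ms and $d_B=100$ ms simulated in [1], SNRs in $[8,12]$ dB give $\eta<1/4$, and SNRs in $[4,16]$ dB give $\eta<3/4$.

## III. Optimizing Static Cache Allocations with Bounded Imbalance

The following problem is Problem 2 of [1], with each UE's saving measured from its own miss delay as in [1, Eq. (43)].

**Problem 1** (Delay Saving Maximization)**.** *Subject to each BS caching at most $C$ files, maximize*

$$\bar s(X)=\frac1U\sum_{u,f}p_f\,s_u(J_{u,f}(X)).$$

Let $X^{\rm OPT}$ be an optimal allocation. In this section the imbalance is at most $\eta<1$. Define

$$\sigma=\sqrt{1-\eta},\qquad\gamma=\gamma(\eta)=\frac{4\sigma^2}{1+\sigma+2\sigma^2}.$$

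The function $\gamma$ decreases from $1$ to $0$, and $\gamma(3/4)=1/2$. Our ratio is

$$\alpha(\eta)=\begin{cases}1-1/e,&0\le\eta\le1/4,\\ \max\{1/2,\ 1-(2-\gamma)/e\},&1/4<\eta<3/4,\\ \gamma,&3/4\le\eta<1.\end{cases}$$

**Algorithm 1: ConfigAD** (accuracy $\varepsilon$)

1. Replace each $s_u$ by the discretization $\tilde s_u$ of Lemma III.5.
2. Maximize $\sum_{u,f,S}p_f\,\tilde s_u(S)\,y_{u,f,S}$. Here $x\in[0,1]^{B\times F}$ satisfies $\sum_fx_{b,f}\le C$, and each $y_{u,f,\cdot}$ is a probability distribution on subsets of $I_u$ with marginals $x_{b,f}$.
3. Let $\tilde\Phi(x)$ be the expected discretized objective when each $(b,f)$ is chosen independently with probability $x_{b,f}$. For each BS in turn, replace its row of $x$ by a feasible integral row that maximizes $\tilde\Phi$.

For the analysis, fix a UE and write $s_b=s(\{b\})$ and $\partial_b(R)=s(R\cup\{b\})-s(R\setminus\{b\})$. Define

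$$D(O)=\Big(s(O)-\sum_{b\in O}s_b\Big)_+,\qquad \Gamma(R,O)=s(R)+\sum_{b\in O}\partial_b(R)-s(O).$$

Submodularity would give $\Gamma\ge0$ everywhere. The next lemmas show that here this inequality can fail only at $R=\emptyset$, where $\Gamma\ge-D(O)$, and they bound the failure.

**Lemma III.1.** *Every $O\subseteq I$ satisfies $D(O)\le(1-\gamma)s(O)$ and $D(O)\le\langle\min_bg_b,a\rangle\le\eta d_B$.*

**Lemma III.2.** *If $R\ne\emptyset$, then $\Gamma(R,O)\ge0$ for every $O$.*

**Lemma III.3.** *If $R\ne\emptyset$ and $\eta\le1/4$, then $\Gamma(R,O)\ge\frac75D(O)$ for every $O$.*

Together they control the loss from independent rounding.

**Lemma III.4.** *Let $O$ be any random subset of $I$, and let $R$ contain each $b$ independently with probability $\Pr[b\in O]$. Then $\mathbb E\,s(R)\ge\alpha(\eta)\,\mathbb E\,s(O)$.*

**Lemma III.5.** *There is a function $\tilde s$ with $(1-\varepsilon/2)s\le\tilde s\le s$ for which two tasks take time polynomial in the input size and $1/\varepsilon$: maximizing $\tilde s(S)-\sum_{b\in S}\pi_b$ for given prices $\pi_b$, and computing $\mathbb E\,\tilde s(R)$ under a product distribution.*

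The five lemmas are proved in Appendix I.

**Theorem III.6.** *Let $\eta\in[0,1)$ and $\varepsilon\in(0,1)$. On instances of imbalance at most $\eta$, ConfigAD runs in deterministic time polynomial in the input size and $1/\varepsilon$, and its output $X$ satisfies*

$$\bar s(X)\ge(1-\varepsilon)\,\alpha(\eta)\,\bar s(X^{\rm OPT}).$$

*Proof.* The first task of Lemma III.5 is the separation problem for the dual of the program in Step 2. The ellipsoid method [20] therefore solves that program in polynomial time. Since $X^{\rm OPT}$ gives a feasible solution, the optimal value is at least $(1-\varepsilon/2)U\bar s(X^{\rm OPT})$.

Apply Lemma III.4 to each distribution $y_{u,f,\cdot}$. This gives $\tilde\Phi(x)\ge(1-\varepsilon/2)^2\alpha(\eta)\bar s(X^{\rm OPT})$. Each term of $\tilde\Phi$ involves a single file, so $\tilde\Phi$ is affine in each row of $x$. The row polytope is integral, so Step 3 never decreases $\tilde\Phi$. It is carried out by selecting up to $C$ of the largest positive coefficients. Finally, $\bar s(X)\ge\tilde\Phi(X)$. □

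## IV. Optimizing Static Cache Allocations with Arbitrary SNRs

We now drop the bound on the imbalance. Different UEs may then need very different numbers of copies before a file becomes useful, so we spread the cache space over all levels of replication.

Let $H=\sum_{j=1}^\Delta1/j$ and $T=(H+4)/2$. *Block* $j$ consists of files $(j-1)C+1,\dots,jC$, where we pad the catalog with files of popularity zero. For each UE, put

$$\chi(S)=h(S)+\max_{b\in S}\psi(g_b)_+.$$

This function is monotone and submodular, and $\chi\le2s$.

**Algorithm 2: HarmonicAD.** Return the best of the following allocations.

1. $X^{\rm har}$: each BS independently stores one block $j\in[\Delta]$, chosen with probability $1/(jH)$.
2. $X^{(m)}$, for each $m\in\{1,2,4,\dots\}$ with $m\le T$: each BS independently stores a uniformly random block in $[m]$.
3. $X^{\rm gr}$: the greedy allocation for Problem 1 with $\chi$ in place of $s$.

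The analysis reduces the non-submodular part of the saving to the single function $\phi(y)=(1-1/y)_+$, with $\phi(0)=0$.

**Lemma IV.1.** *For each UE there is a positive measure $\nu$ on $(0,\infty)$ with the following property. If $w_b^\theta=\min\{1,g_b/\theta\}$ and $s^\circ(S)=\int\phi(w^\theta(S))\,\nu(d\theta)$, then $s^\circ\le s\le s^\circ+\chi$.*

**Lemma IV.2.** *Fix a UE $u$, weights $w_b\in[0,1]$, and $\ell\in[F]$. Let $\operatorname{val}(X)=\frac1C\sum_{f\le\ell}\phi(w(J_{u,f}(X)))$. Every feasible $X$ satisfies*

$$\operatorname{val}(X)\le T\,\mathbb E\operatorname{val}(X^{\rm har})+8\sum_m\mathbb E\operatorname{val}(X^{(m)}).$$

Both lemmas are proved in Appendix II.

**Theorem IV.3.** *For arbitrary SNRs, HarmonicAD runs in polynomial time, and its output $X$ satisfies*

$$\mathbb E\,\bar s(X)\ge\frac{2}{H+16\log_2(H+4)+12}\;\bar s(X^{\rm OPT}).$$

*Proof.* Let bars denote averages over UEs and files, as in Problem 1. Greedy is a $1/2$-approximation for a nonnegative monotone submodular function under a matroid constraint [19]. Hence $\bar\chi(X^{\rm OPT})\le4\bar s(X^{\rm gr})$.

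Multiply Lemma IV.2 by $C(p_\ell-p_{\ell+1})\ge0$, where $p_{F+1}=0$. Sum over $\ell$, integrate against $\nu$, and average over UEs. With Lemma IV.1 this gives

$$\bar s(X^{\rm OPT})\le4\bar s(X^{\rm gr})+T\,\mathbb E\,\bar s(X^{\rm har})+8\sum_m\mathbb E\,\bar s(X^{(m)}).$$

The coefficients sum to at most $T+8\log_2T+12$, which is the reciprocal of the stated ratio. □

## V. Hardness of Approximation

A *unique game* is a bipartite graph with a probability distribution on its edges and a permutation of a label set $[L]$ on each edge. A labeling satisfies an edge if the permutation maps the right label to the left label. We use the following statement, conjectured in [17] and proved in the preprint [18].

> For every $\zeta\in(0,1/2)$ there is an $L$ for which it is NP-hard to distinguish games in which some labeling satisfies edge mass at least $1-\zeta$ from games in which every labeling satisfies mass at most $\zeta$.

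A reader who prefers not to rely on [18] can read the next theorem as conditional on this statement. Theorems III.6 and IV.3 do not use it.

**Theorem V.1.** *Given the hardness of Unique Games, for every $\varepsilon>0$ it is NP-hard to approximate Problem 1 with ratio*

1. *$\min\{1-1/e,\gamma(\eta)\}+\varepsilon$ on instances of imbalance at most $\eta$, for each fixed $\eta\in[0,1)$;*
2. *$(2+\varepsilon)/\ln\Delta$ on instances with arbitrary SNRs, for each sufficiently large fixed $\Delta$.*

*This holds even with $C=1$ and equal popularities.*

The proof is in Appendix III. Table I collects the results, omitting arbitrarily small losses.

**Table I. Approximation ratios for Problem 1**

| SNR regime | Earlier guarantee | Achieved here | Hard to exceed |
|---|---|---|---|
| Homogeneous | $1/2$ [1]; $1-1/e$ via [4] | $1-1/e$ | $1-1/e$ |
| $0<\eta\le1/4$ | none known | $1-1/e$ | $1-1/e$ |
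| $1/4<\eta<3/4$ | none known | $\alpha(\eta)\ge1/2$ | $\min\{1-1/e,\gamma\}$ |
| $3/4\le\eta<1$ | none known | $\gamma$ | $\gamma$ |
| Arbitrary | none known | $(2-o(1))/\ln\Delta$, randomized | $(2+o(1))/\ln\Delta$ |

## VI. Discussion and Conclusions

The homogeneity assumption of [1] can be relaxed substantially. The optimal constant $1-1/e$ survives moderate imbalance, and the constant $1/2$ survives up to $\eta=3/4$. For $3/4\le\eta<1$, the limit is set by the complementarity of two weak links. Without a bound on the imbalance, the optimal ratio decays logarithmically in the number of neighboring BSs.

We have not determined the threshold for $1/4<\eta<3/4$, where our bounds differ by a factor below $1.27$. We conjecture that it is $\min\{1-1/e,\gamma\}$. The lower-order terms in Theorem IV.3 are large at practical network densities. The hard instances use low SNRs and obey no path-loss law, so geometric networks may admit better ratios.

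## References

[1] G. I. Ricardo, A. Tuholukova, G. Neglia, and T. Spyropoulos, "Caching policies for delay minimization in small cell networks with coordinated multi-point joint transmissions," *IEEE/ACM Trans. Netw.*, 2021.

[2] K. Shanmugam, N. Golrezaei, A. G. Dimakis, A. F. Molisch, and G. Caire, "FemtoCaching: Wireless content delivery through distributed caching helpers," *IEEE Trans. Inf. Theory*, 2013.

[3] A. Tuholukova, G. Neglia, and T. Spyropoulos, "Optimal cache allocation for femto helpers with joint transmission capabilities," *IEEE ICC*, 2017.

[4] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák, "Maximizing a monotone submodular function subject to a matroid constraint," *SIAM J. Comput.*, 2011; preliminary version in *IPCO*, 2007.

[5] S. Barman, O. Fawzi, and P. Fermé, "Tight approximation guarantees for concave coverage problems," arXiv:2010.00970.

[6] G. Neglia, E. Leonardi, G. I. Ricardo, and T. Spyropoulos, "A Swiss army knife for dynamic caching in small cell networks," arXiv:1912.10149.

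[7] S. Agrawal, Y. Ding, A. Saberi, and Y. Ye, "Correlation robust stochastic optimization," *SODA*, 2010.

[8] A. Das and D. Kempe, "Submodular meets spectral," *ICML*, 2011.

[9] L. Fleischer, M. X. Goemans, V. S. Mirrokni, and M. Sviridenko, "Tight approximation algorithms for maximum general assignment problems," *SODA*, 2006.

[10] B. Błaszczyszyn and A. Giovanidis, "Optimal geographic caching in cellular networks," *IEEE ICC*, 2015.

[11] E. D. Demaine, U. Feige, M. Hajiaghayi, and M. R. Salavatipour, "Combination can be hard: Approximability of the unique coverage problem," *SIAM J. Comput.*, 2008.

[12] V. Guruswami and E. Lee, "Nearly optimal NP-hardness of unique coverage," *SIAM J. Comput.*, 2017.

[13] S. Khot, G. Kindler, E. Mossel, and R. O'Donnell, "Optimal inapproximability results for MAX-CUT and other 2-variable CSPs?" *SIAM J. Comput.*, 2007.

[14] E. Mossel, R. O'Donnell, and K. Oleszkiewicz, "Noise stability of functions with low influences: Invariance and optimality," *Ann. of Math.*, 2010.

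[15] E. Mossel, "Gaussian bounds for noise correlation of functions," *Geom. Funct. Anal.*, 2010. We use the form stated in P. Austrin and E. Mossel, arXiv:0802.2300, Theorem 2.5.

[16] S. Khot, R. J. Lipton, E. Markakis, and A. Mehta, "Inapproximability results for combinatorial auctions with submodular utility functions," *Algorithmica*, 2008.

[17] S. Khot, "On the power of unique 2-prover 1-round games," *STOC*, 2002.

[18] OpenAI, "The Unique Games Theorem," preprint, github.com/openai/math, 2026.

[19] M. L. Fisher, G. L. Nemhauser, and L. A. Wolsey, "An analysis of approximations for maximizing submodular set functions—II," *Math. Programming Study*, 1978.

[20] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

## Appendix I. Additional Content for Section III

### A. Notation and Properties of the Transmission Time

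We use three properties of $t$, for $0<x<y$.

- **(T1)** For $c\ge0$, $\langle x,x+c\rangle$ is nonincreasing in $x$. Hence $\langle x,x+\sum_jc_j\rangle\le\sum_j\langle x,x+c_j\rangle$ for $c_j\ge0$.
- **(T2)** $\langle x,y\rangle/\ln(y/x)$ is nonincreasing in both endpoints. Hence $\langle x,\lambda x\rangle$ is nonincreasing in $x$ for $\lambda\ge1$, and $\langle x,2x\rangle\ge1.7\langle2x,3x\rangle$.
- **(T3)** $\langle x,y\rangle/(1/x-1/y)$ is nondecreasing in both endpoints.

To verify them, put $v=\ln(1+x)$. Up to a positive constant,

$$x|t'(x)|=\frac{1-e^{-v}}{v^2},\qquad x^2|t'(x)|=\Big(\frac{\sinh(v/2)}{v/2}\Big)^2.$$

The first expression decreases and the second increases. So $t$ is convex in $x$, convex in $\ln x$, and concave in $1/x$.

These properties survive a rescaling of the argument of $t$. Unless stated otherwise, we rescale so that the UE's weakest SNR is $1$.

Order the BSs by decreasing SNR, with ties broken once and for all, and call the first one the *top* BS. When we list a set in this order, its SNRs are $g_1\ge\dots\ge g_k$, and $G_j=g_1+\dots+g_j$. By (1), $s_b$ is nondecreasing in $g_b$, and

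$$s_b\ge d_B-\langle g_b,a\rangle\ge\sigma^2d_B,\qquad s_b\ge\langle a,a+g_b\rangle\ \text{ if $b$ is not the top BS}. \tag{2}$$

### B. Proof of Lemma III.1

Let $\beta=2\sigma^2/(1+\sigma)\le1$, so that $\gamma=2\beta/(1+\beta)$. We first show that every non-top $b$ satisfies

$$s_b\ge\beta\langle g_b,2g_b\rangle,\qquad s_b\ge\gamma\langle2g_b,3g_b\rangle. \tag{3}$$

For this step, rescale so that $g_b=1$. By (2) and $\langle1,a\rangle\le\eta d_B$, we have $\langle1,a\rangle\le(\sigma^{-2}-1)s_b$ and $\langle a,a+1\rangle\le s_b$. Adding these gives $s_b\ge\sigma^2\langle1,a+1\rangle$.

The first inequality in (3) follows from (T3):

- If $a\le1/\sigma$, then $\langle a,a+1\rangle\ge\frac2{a(a+1)}\langle1,2\rangle\ge\beta\langle1,2\rangle$.
- If $a>1/\sigma$, then $\sigma^2\langle1,a+1\rangle\ge\frac{2\sigma^2a}{a+1}\langle1,2\rangle\ge\beta\langle1,2\rangle$.

For the second, note that $\gamma\le\min\{1,2\beta\}$.

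- If $a\le2$, then $\langle a,a+1\rangle\ge\langle2,3\rangle$.
- If $2<a\le1/\sigma$, then $\langle a,a+1\rangle\ge\frac6{a(a+1)}\langle2,3\rangle\ge3\beta\langle2,3\rangle$.
- Otherwise, (T2) and (T3) give $\langle1,a+1\rangle\ge\big(1.7+3-\frac6{a+1}\big)\langle2,3\rangle\ge\frac{4a}{a+1}\langle2,3\rangle$. Hence $s_b\ge2\beta\langle2,3\rangle$.

Now suppose $D(O)>0$, and list $O$. Then $k\ge2$, and $s(O)=\psi(G_k)$ because $h$ is subadditive. By (T1) and (3),

$$\psi(G_k)\le s_1+\langle g_2,2g_2\rangle+\sum_{j\ge3}\langle2g_j,3g_j\rangle\le s_1+\frac{s_2}\beta+\sum_{j\ge3}\frac{s_j}\gamma.$$

Since $s_1\ge s_2$, we have $s_1+s_2/\beta\le(s_1+s_2)/\gamma$. This proves the first claim.

Also, $\psi(G_k)\le d_B+\langle a,a+G_k-g_1\rangle\le d_B+\sum_{j\ge2}s_j$. Thus $D(O)\le d_B-s_1\le\langle g_1,a\rangle$, which proves the second. □

### C. Proof of Lemma III.2

Let $r=g(R)\ge1$. We first observe that

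$$\Gamma(R,O)\ge s(R\cup O)-s(O)\ge0\quad\text{if }|O\setminus R|\le1\text{ or }s(R)=\psi(r). \tag{4}$$

The first case is immediate. For the second, note that $\psi(g(S))-h(S)=d_B-\langle g(S),g^+(S)\rangle$ is nondecreasing in $S$. So $s(S)=\psi(g(S))$ for all $S\supseteq R$, and (T1) gives (4).

If $s(R)=h(R)$ and $s(O)=h(O)$, the lemma follows from $s\ge h$ and the submodularity of $h$. It remains to treat $s(R)=h(R)$, $s(O)=\psi(g(O))$, and $|O\setminus R|=k\ge2$.

List $O\setminus R$, write $\partial_j=\partial_j(R)$, and put $P=r+2$. We claim that

$$s(R)+\partial_1\ge\psi(r+g_1),\qquad\partial_j\ge\langle P,P+g_j\rangle\quad(j\ge2). \tag{5}$$

The first inequality is (1). For the second, let $a'$ be the largest SNR outside $R$. A BS of SNR $a'$ remains outside $R$ after $j$ is added, so $\partial_j\ge\langle r+a',r+a'+g_j\rangle$. This suffices if $a'\le2$.

If $a'>2$, then (T1), (T2), and $r+g_j\ge2$ give

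$$d_B\ge\langle1,2\rangle+\langle2,a'\rangle\ge\langle r+g_j,P+g_j\rangle+\langle P,r+a'\rangle.$$

Therefore $\partial_j\ge\psi(r+g_j)-h(R)=d_B-\langle r+g_j,r+a'\rangle\ge\langle P,P+g_j\rangle$. This proves (5).

*Case (I): there is a BS $c\in O\cap R$.* We have $g^+(R\setminus\{c\})\le r+a-1$ and $\langle r,r+a-1\rangle\le\langle1,a\rangle\le d_B$. Hence $s(R\setminus\{c\})\le\psi(r)$, and

$$\partial_c+\partial_2\ge\langle r,r+g_2\rangle\ge\langle r+G_1,r+G_2\rangle.$$

For $j\ge3$ we have $G_{j-1}\ge2$, so (5) gives $\partial_j\ge\langle r+G_{j-1},r+G_j\rangle$. Summing yields $s(R)+\sum_{b\in O}\partial_b\ge\psi(r+G_k)\ge s(O)$.

*Case (II): $O\cap R=\emptyset$.* Put $g=g_1$ and $y=G_k$. By (5), it suffices to prove

$$\sum_{j=2}^k\langle P,P+g_j\rangle\ge\langle r+g,y\rangle. \tag{6}$$

This is trivial if $y\le r+g$, and it follows from (T1) if $g\ge2$. If $G_{k-1}\ge P$, then (T1) reduces (6) to the same inequality without the last element. We may thus assume $g<2$ and $r+g<y<P+g_k$.

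Both endpoints of $[r+g,y]$ are now at most the corresponding endpoints of each $[P,P+g_j]$. By (T3), it suffices to prove (6) with $1/x$ in place of $t(x)$. That inequality follows from

$$\frac{y-g}{P(P+g)}+\frac1y-\frac1{r+g}\ge0.$$

The left side equals

$$\frac1{P+g}\left[\frac{r+g-2}{r+g}-\frac{(y-P)(P+g-y)}{yP}\right].$$

Since $r+g\le P$, it is enough to show that $(y-P)(P+g-y)\le(r+g-2)y$. This is clear for $y\le P$. For $y>P$ we have $0<P+g-y<g$, and there are two possibilities.

- If $k\le3$, then $y\le3g$, so $y-P\le y-3\le y(g-1)/g$. The product is at most $(g-1)y$.
- If $k\ge4$, then $y\ge g+3$, so $P+g-y\le r-1$. The product is at most $(r-1)y$. □

### D. Proof of Lemma III.3

By Lemma III.2 we may assume $D=D(O)>0$. List $O$, and put $\mu_j=\langle G_{j-1},G_j\rangle$ and $\delta_j=\langle g_j,2g_j\rangle$ for $j\ge2$. Then $D\le\sum_{j\ge2}(\mu_j-s_j)$ and $\mu_2\le\delta_2\le\delta_j$.

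Since $\eta\le1/4$, we have $\beta\ge4/5$. By (3), $\mu_2-s_2\le\mu_2/5$. For $j\ge3$, (T1) and (T2) give $\mu_j\le\frac35\delta_j$, so $\mu_j-s_j\le-\mu_2/5$. It follows that $|O|=2$, $D\le\mu_2/5$, and $s_2\ge4D$.

Put $y=g_1+g_2$ and $\lambda=\langle1,a\rangle$. By (2), $3\lambda\le s_2<\mu_2\le\langle1,2\rangle$. By (T2), $\langle1,a^3\rangle\le3\lambda$. Hence $a^3<2$ and $a<1.26$. Now (T3) gives

$$\langle y,y+1\rangle\ge\frac{g_1\,\mu_2}{g_2(y+1)}\ge\frac{\mu_2}{3.52}\ge\frac75D. \tag{7}$$

*Case (I): $R\subseteq O$.* If $R=\{c\}$, then $\Gamma=s_c$. If $R=O$, then $\Gamma=2s(O)-s_1-s_2\ge s(O)$. In both cases $\Gamma\ge s_2\ge4D$.

*Case (II): $R\not\subseteq O$, and either $R\cap O\ne\emptyset$ or $s(R)=\psi(r)$.* By (4), $\Gamma\ge\psi(y+1)-\psi(y)$, and (7) applies.

*Case (III): $R\cap O=\emptyset$ and $s(R)=h(R)$.* Then

$$\Gamma\ge\psi(r+g_1)+\psi(r+g_2)-\langle a,a+r\rangle-\psi(y).$$

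By (T1), the right side is nondecreasing in $r$, so we may set $r=1$. We have $\psi(1+g_j)\ge\psi(y)-\lambda$ for $j=1,2$, and $\langle a,a+1\rangle\le s_2$. Thus

$$\Gamma\ge\psi(y)-2\lambda-s_2=D+s_1-2\lambda\ge D+\lambda\ge2D,$$

where the last step uses Lemma III.1. □

### E. Proof of Lemma III.4

Put $V=\mathbb E\,s(O)$, $\bar D=\mathbb E\,D(O)$, $q=\Pr[O\ne\emptyset]$, and $z=\Pr[|O|\ge2]$. We may assume $V>0$. Independently of $O$, let $R_\tau$ contain each $b$ independently with probability $\tau\Pr[b\in O]$. Let $\Phi(\tau)=\mathbb E\,s(R_\tau)$.

Differentiation gives $\Phi'=\mathbb E\sum_{b\in O}\partial_b(R_\tau)$, so

$$\Phi'+q\Phi=V+\mathbb E\big[\Gamma(R_\tau,O)\mathbb 1_{O\ne\emptyset}\big].$$

Moreover, $\Pr[R_\tau=\emptyset]\le e^{-\tau\mathbb E|O|}\le e^{-\tau(q+z)}$. Let $\kappa=7/5$ if $\eta\le1/4$, and $\kappa=0$ otherwise. Lemmas III.2 and III.3 give

$$\Phi'+q\Phi\ge V+\bar D\big(\kappa-(1+\kappa)e^{-\tau(q+z)}\big).$$

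Put $\omega(x)=\int_0^1e^{-x\tau}d\tau$. Multiplying by $e^{q(\tau-1)}$ and integrating, we obtain

$$\Phi(1)\ge\omega(q)V+\bar D\big(\kappa\,\omega(q)-(1+\kappa)e^{-q}\omega(z)\big). \tag{8}$$

Below we use $\omega(z)\le1/(1+z/2)\le1$ and $\omega'(q)\le-e^{-q}/2$.

*Case (I): $\eta\le1/4$.* Here $\lambda=\bar D/V\le1-\gamma\le1/9$. By (8),

$$\Phi(1)/V\ge(1+1.4\lambda)\,\omega(q)-2.4\lambda e^{-q}.$$

The right side decreases in $q$. At $q=1$ it equals $1-1/e+\lambda(1.4-3.8/e)\ge1-1/e$.

*Case (II): $1/4<\eta<3/4$.* By (8), $\Phi(1)/V\ge\omega(q)-(1-\gamma)e^{-q}$. Since $\gamma>1/2$, this decreases in $q$, so it is at least $1-(2-\gamma)/e$. The bound $1/2$ follows from Case (III), because the imbalance is also at most $3/4$.

*Case (III): $\eta\ge3/4$.* Now $\gamma\le1/2$. If $\bar D=0$, then (8) gives the claim, so assume $\bar D>0$ and hence $z>0$. By Lemma III.1 and (2), $\bar D\le z\eta d_B$ and

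$$V\ge\frac{\bar D}{1-\gamma}+(q-z)\sigma^2d_B\ge\frac{\bar D}{1-\gamma}\Big(1+\xi\,\frac{q-z}z\Big),\qquad\xi=\frac{(1-\gamma)\sigma^2}{\eta}=\frac{\gamma(1+2\sigma)}{4(1+\sigma)}.$$

By (8), the claim $\Phi(1)\ge\gamma V$ follows from

$$A_\gamma(q)\Big(1+\xi\,\frac{q-z}z\Big)\Big(1+\frac z2\Big)\ge1, \tag{9}$$

where

$$A_\gamma(q)=e^q\,\frac{\omega(q)-\gamma}{1-\gamma}=1+\frac1{1-\gamma}\sum_{i\ge1}\frac{q^i}{i!}\Big(\frac1{i+1}-\gamma\Big).$$

Note that $A_\gamma(q)$ is nonincreasing in $\gamma$. The series shows that $(A_{2/5}(q)-1)/q$ decreases in $q$, and $A_{2/5}(1)=e-5/3>1$. So (9) holds for $\gamma\le2/5$.

For $2/5<\gamma\le1/2$ we have $\sigma>1/3$, and thus $\xi\ge1/8$. At $\gamma=1/2$ the linear term of the series vanishes and all later terms are negative. Since $A_{1/2}(1)=e-2$, we get $A_\gamma(q)\ge1-(3-e)q^2$. Writing $z=\theta q$ with $0<\theta\le1$, it remains to check that

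$$\Big(\frac78+\frac1{8\theta}\Big)\Big(1+\frac{\theta q}2\Big)\ge\frac1{1-(3-e)q^2}.$$

The left side is affine in $q$ and the right side is convex, so it suffices to check $q=0$ and $q=1$. The first is clear. At $q=1$, the left side is

$$\frac{15}{16}+\frac{7\theta}{16}+\frac1{8\theta}\ge\frac{15}{16}+2\sqrt{\frac7{128}}>1.4>\frac1{e-2}.\qquad\square$$

### F. Proof of Lemma III.5

Set $\tilde s=s$ on sets of size at most one. For a larger set $S$, let $b_1,b_2$ be its first two members, and let $b'$ be its first nonmember, with $g_{b'}=0$ if there is none. In the sum $z=g(S\setminus\{b_1\})$, round each term down to a multiple of $\varepsilon g_{b_2}/(4\Delta)$. The result $\tilde z$ satisfies $(1-\varepsilon/4)z\le\tilde z\le z$. Define $\tilde s(S)$ by substituting $\tilde z$ for $z$ in

$$s(S)=\max\{\psi(g_{b_1}+z),\ \langle a,g_{b_1}+g_{b'}+z\rangle\}.$$

Both expressions are concave and nondecreasing in $z$. Both are nonnegative at $z=0$: the first by (2), and the second because $b_1$ or $b'$ is the top BS. So the relative loss is at most $\varepsilon/4$. This leaves room to round all values down to polynomially many bits.

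The value $\tilde s(S)$ depends only on $(b_1,b_2,b',\tilde z)$, which takes $O(\Delta^5/\varepsilon)$ values. Fixing $(b_1,b_2,b')$ forces some BSs into or out of $S$ and leaves the others free. A dynamic program over the free BSs and the rounded partial sum finds, for each $\tilde z$, both the cheapest set and the total probability. This solves both tasks. □

## Appendix II. Additional Content for Section IV

### A. Proof of Lemma IV.1

By (T3), the function $v\mapsto\psi(1/v)_+$ is convex. It is also bounded, nonincreasing, and zero for large $v$. Integrating its second derivative twice expresses it as $\int(1-\theta v)_+\,\nu(d\theta)$ for a positive measure $\nu$. Thus $\psi(x)_+=\int\phi(x/\theta)\,\nu(d\theta)$, which gives $s^\circ\le s$.

Let $\lambda=\max_{b\in S}g_b/\theta$. We claim that

$$\phi(g(S)/\theta)\le\phi(w^\theta(S))+\phi(\lambda).$$

This is an equality if $\lambda\le1$. Otherwise $w^\theta(S)\ge1$ and $g(S)/\theta\le\lambda w^\theta(S)$, and the claim follows from $1-xy\le(1-x)+(1-y)$ on $[0,1]^2$. Integrating against $\nu$ and using (1) gives $s\le s^\circ+\chi$. □

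### B. Proof of Lemma IV.2

Put $N=w(I_u)\le\Delta$ and $K=\min\{\ell/C,N/4\}$. Feasibility gives $\sum_fw(J_{u,f}(X))\le CN$. Since $\phi(y)\le\min\{1,y/4\}$, we have $\operatorname{val}(X)\le K$.

If $\ell\le C$, then $\operatorname{val}(X)\le\operatorname{val}(X^{(1)})$. If $\ell>C$ and $N<4$, then fewer than $4C$ files have weight above $1$, so $\operatorname{val}(X)\le4\phi(N)=4\operatorname{val}(X^{(1)})$. We may therefore assume $K\ge1$.

Let $R_x$ contain each BS of $I_u$ independently with probability $x$. Put $Y_x=w(R_x)$ and $\Psi(m)=\mathbb E\,\phi(Y_{1/m})$ for real $m\ge1$. The function $\Psi$ is nonincreasing.

*Uniform allocations.* Let $m$ be the largest power of two not exceeding $\min\{K,T\}$. Then $Y_{1/m}$ has mean $\mu\ge4$ and variance at most $\mu$. Cantelli's inequality gives $\Pr[Y_{1/m}\le2]\le\mu/(\mu+(\mu-2)^2)\le1/2$, so $\Psi(m)\ge1/4$. Since $mC\le\ell$,

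$$8\,\mathbb E\operatorname{val}(X^{(m)})=8m\Psi(m)\ge\min\{K,T\}. \tag{10}$$

*Harmonic allocation.* Let $Q(y)=y/2$ for $y\le1$ and $Q(y)=1-1/(2y)$ for $y\ge1$. This function is concave and satisfies $Q(y)-yQ'(y)=\phi(y)$. For $v(x)=\mathbb E\,Q(Y_x)$, concavity gives

$$xv'(x)=\mathbb E\sum_{b\in R_x}\big(Q(Y_x)-Q(Y_x-w_b)\big)\ge\mathbb E\big[Y_xQ'(Y_x)\big].$$

It follows that $\frac d{dm}\big(m\,v(1/m)\big)\le\Psi(m)$.

We have $v\le1$. Also, $2Q(Y_x)\ge\min\{1,Y_x\}\ge1-\prod_{b\in R_x}(1-w_b)$, so $v(x)\ge(1-e^{-xN})/2$. Since $N\ge4K$,

$$v\Big(\frac1{HK}\Big)\ge\frac{1-e^{-4/H}}2\ge\frac2{H+4}=\frac1T.$$

Using $K\le\min\{\ell/C,\Delta\}$, we obtain

$$\mathbb E\operatorname{val}(X^{\rm har})\ge\int_0^K\Psi(H\lceil j\rceil)\,dj\ge\frac1H\int_H^{HK}\Psi(m)\,dm\ge K\,v\Big(\frac1{HK}\Big)-v\Big(\frac1H\Big)\ge\frac KT-1.$$

The left side is also nonnegative, so $K\le T\,\mathbb E\operatorname{val}(X^{\rm har})+\min\{K,T\}$. Together with (10), this proves the lemma. □

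## Appendix III. Additional Content for Section V

Here $\Delta$ is a large constant, and $o(1)$ refers to $\Delta\to\infty$, uniformly in the game and the allocation. There are $F=\Delta$ equally popular files, and $C=1$.

### A. Analytic Tools

For $Q:[\Delta]^L\to[0,1]$, let $\mathrm{Inf}_j^{\le d}(Q)$ be the sum of $\|Q_S\|_2^2$ over its Efron–Stein components with $j\in S$ and $|S|\le d$. These influences are convex in $Q$, are at most $1$, and sum to at most $d$.

Fix an error $\delta>0$, and fix $\varrho$ or $\mathcal P$ below. There are $\tau\in(0,1)$ and $d$, independent of $L$, such that the following hold whenever $Q$ has mean $\mu$ and all these influences are below $\tau$.

- **(F1)** Let $\varrho\in[0,1)$. Let $x$ be uniform, and obtain $x'$ by keeping each coordinate with probability $\varrho$ and resampling it otherwise. Then $\mathbb E\,Q(x)Q(x')\le\mu^{2/(1+\varrho)}+\delta$. This is [14, Theorem 4.4] combined with Gaussian hypercontractivity.
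- **(F2)** Let $\mathcal P$ be a pairwise independent law on $[\Delta]^n$ with uniform marginals and full support. If the columns $(x^1_j,\dots,x^n_j)$ are independent with law $\mathcal P$, then $|\mathbb E\prod_i(1-Q(x^i))-(1-\mu)^n|\le\delta$ [15].

We take $\delta=\Delta^{-5}$, and choose $\tau,d$ to serve the finitely many laws used below.

### B. The Reduction

Start from a unique game with $\zeta=\tau^2/(4d\Delta^2)$. Create a BS $(w,x,c)$ for every right vertex $w$, string $x\in[\Delta]^L$, and index $c\in[\Delta^3]$.

Given a *column law* on $[\Delta]^n$ with $n\le\Delta$, generate a UE as follows.

1. Draw a left vertex $v$ from the edge marginal. Then draw $n$ independent edges $(v,w_i)$ at $v$, with permutations $\pi_i$.
2. Draw strings $x^1,\dots,x^n$ whose $L$ columns are independent samples of the column law.
3. Draw independent uniform indices $c_i$, and connect the UE with SNR $g$ to the BSs $(w_i,x^i\circ\pi_i,c_i)$.

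There are polynomially many outcomes. By replicating UEs, we can approximate any fixed mixture of such distributions to any constant accuracy. The SNRs and delays below can likewise be approximated by rationals.

*Completeness.* Suppose a labeling $\ell$ satisfies mass at least $1-\zeta$. Let BS $(w,x,c)$ store file $x_{\ell(w)}$. With probability at least $1-\Delta\zeta-1/\Delta=1-o(1)$, all $n$ edges are satisfied and the $n$ BSs are distinct. Their files then form the column $(x^i_{\ell(v)})_i$.

*Soundness.* Suppose every labeling satisfies mass at most $\zeta$, and fix an allocation. Let $P_{w,f}(x)$ be the fraction of indices $c$ for which $(w,x,c)$ stores $f$. Let $Q_{v,f}(x)=\mathbb E\,P_{w,f}(x\circ\pi)$, averaged over edges at $v$. Call $v$ *bad* if $\mathrm{Inf}_j^{\le d}(Q_{v,f})\ge\tau$ for some $j$ and $f$, and *good* otherwise.

Label each bad $v$ by such a $j$. By convexity, at least a $\tau/2$ fraction of its edges have $\mathrm{Inf}^{\le d}_{\pi^{-1}(j)}(P_{w,f})\ge\tau/2$. Each $w$ has at most $2\Delta d/\tau$ coordinates with influence at least $\tau/2$ for some file. Label $w$ by a random one of them, if there is any. This satisfies expected mass at least $\Pr[v\text{ bad}]\,\tau^2/(4d\Delta)$. Hence

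$$\Pr[v\text{ bad}]\le1/\Delta.$$

For a fixed $v$, write $\mu_f=\mathbb E\,Q_{v,f}$, so that $\sum_f\mu_f\le1$. Let $N_f$ count the positions $i$ whose BS stores $f$. A repeated BS is counted repeatedly, which can only overestimate the saving.

### C. The Bound $1-1/e$

Take $n=\Delta$ and $d_B=\Delta\,t(g)$. The SNRs are homogeneous, and every hit saves $(1+o(1))d_B$.

Consider the law that gives a random permutation of $[\Delta]$ with probability $1-1/\Delta$ and a random constant column otherwise. It is pairwise independent with uniform marginals. Mix in the uniform law with weight $1/\Delta$ to obtain full support.

In the completeness case, the hit probability is $1-o(1)$. In the soundness case, (F2) and convexity show that the miss probability at a good $v$ is at least

$$\frac1\Delta\sum_f(1-\mu_f)^\Delta-\delta\ge\frac1e-o(1).$$

This proves the bound $1-1/e$ in Theorem V.1.

### D. Users of Many Scales

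Let $k\ge2$ with $k=O(\ln\Delta)$. The *scales* are the integers $m$ from $m_0=\lceil\ln^2\Delta\rceil$ to $\lfloor(\Delta-1)/k\rfloor$. Thus

$$\Lambda=\sum_m\frac1m=(1-o(1))\ln\Delta,\qquad\sum_m\frac1{m^2}=o(1).$$

A UE has scale $m$ with probability proportional to $m^{-2}$. It then uses $n=mk$, and its column law is uniform over columns containing $m$ distinct files exactly $k$ times each. Every UE is also connected to one common macro BS with SNR $a>g$, so it has at most $\Delta$ neighbors.

A file held by $N$ ordinary neighbors, but not by the macro BS, saves

$$\varphi(N)=\max\{\psi(Ng),\langle a,a+Ng\rangle\}\le d_0.$$

The objective is proportional to $\Sigma=\sum_mm^{-2}\sum_f\mathbb E[s_u(J_{u,f})\mid m]$. In the completeness case,

$$\Sigma\ge(1-o(1))\,\Lambda\,\varphi(k). \tag{11}$$

In the soundness case we discard the file in the macro BS, the bad vertices, and the files with $\mu_f<\Delta^{-2}$. At each scale, each of these three groups accounts for at most one cached file per UE in expectation. Their total contribution to $\Sigma$ is $o(d_0)$, so

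$$\Sigma\le o(d_0)+\max_{v\text{ good}}\ \sum_{f:\,\mu_f\ge\Delta^{-2}}\ \sum_m\frac{\mathbb E[\varphi(N_f)\mid v,m]}{m^2}. \tag{12}$$

Two entries of a column agree with probability $(k-1)/(n-1)\in[1/\Delta,1/m]$. By symmetry, any two of the strings are therefore distributed as in (F1), with $0\le\varrho\le1/m_0$. For $\mu\ge\Delta^{-2}$,

$$\mu^{2/(1+\varrho)}+\delta\le\mu^2\big(\Delta^{4/m_0}+\Delta^{-1}\big)=(1+o(1))\mu^2.$$

Thus every term retained in (12) satisfies, conditionally on $v$ and $m$,

$$\mathbb E\,N_f=mk\mu_f,\qquad\mathbb E\,N_f(N_f-1)\le(1+o(1))(mk\mu_f)^2. \tag{13}$$

### E. The Bound $\gamma(\eta)$

Let $0<\eta<1$. Take $k=2$, $a=g/\sigma$, and $d_B=\langle g,a\rangle/\eta$, so that the imbalance is $\eta$.

We have $\varphi(N)\le N\varphi(1)+d_0\mathbb 1_{N\ge2}$. By (13), $\Pr[N_f\ge2]\le\min\{1,4m^2\mu_f^2\}$, and

$$\sum_m\frac{\min\{1,4m^2\mu_f^2\}}{m^2}\le\int_0^\infty\min\{x^{-2},4\mu_f^2\}\,dx=4\mu_f.$$

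Hence (12) gives $\Sigma\le2\Lambda\varphi(1)+(4+o(1))d_0$. For fixed $g$ and $\Delta\to\infty$, the ratio of this bound to (11) tends to $2\varphi(1)/\varphi(2)$.

As $g\to0$, we have $t(cg)/t(g)\to1/c$ for each fixed $c>0$. Therefore

$$\frac{d_B}{t(g)}\to\frac1{1+\sigma},\qquad\frac{\varphi(1)}{t(g)}\to\frac{\sigma^2}{1+\sigma},\qquad\frac{\psi(2g)}{t(g)}\to\frac{\sigma^2}{1+\sigma}+\frac12.$$

Since $\varphi(2)\ge\psi(2g)$, we get $\limsup_{g\to0}2\varphi(1)/\varphi(2)\le\gamma$. Choosing $g$ small and then $\Delta$ large completes the proof of part 1 of Theorem V.1. Because $\gamma<1$, these instances also show that submodularity can fail for every $\eta>0$.

### F. The Bound $2/\ln\Delta$

Take $\kappa=\lceil\ln\Delta\rceil$, $k=2\kappa$, $a=1$, and $d_B=t(g)/\kappa$. Measure delays in units of $d_B$. As $g\to0$, we have $d_0\to1$ and $\varphi(N)\to\phi(N/\kappa)$. Choose $g$ so small that these errors are at most $1/\Delta$ for all $N\le\Delta$. Replacing $\varphi(N)$ by $\phi(N/\kappa)$ then changes (12) by $o(1)$. In the completeness case, (11) gives $\Sigma\ge(1-o(1))\Lambda/2$.

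For a term of (12), put $Z=N_f/\kappa$ and $z=\mathbb EZ=2m\mu_f$. By (13), $\operatorname{Var}Z\le o(1)z^2+z/\kappa$. Since $|\phi(Z)-\phi(z)|\le|Z-z|/\max\{1,z\}$, there is a uniform $\xi=o(1)$ with $\mathbb E\,\phi(Z)\le\phi(z)+\xi$. Also by (13), $\mathbb E\,\phi(Z)\le\Pr[N_f>\kappa]\le2z^2$. Hence

$$\mathbb E\,\phi(Z)\le\phi(z)+\min\{\xi,2z^2\}.$$

The right side is nondecreasing in $z$, so

$$\sum_m\frac{\mathbb E\,\phi(Z)}{m^2}\le\Big(1+\frac1{m_0}\Big)^2\,2\mu_f\int_0^\infty\frac{\phi(z)+\min\{\xi,2z^2\}}{z^2}\,dz=(1+o(1))\,\mu_f,$$

because the integral equals $\frac12+2\sqrt{2\xi}$.

Summing over files gives $\Sigma\le1+o(1)$ in the soundness case. The ratio between the two cases is at most $(2+o(1))/\ln\Delta$, which proves part 2 of Theorem V.1. □
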